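# A SHORT CONVERGENCE PROOF FOR THE GRADIENT SAMPLING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and continuously differentiable on an open set of full measure. Kiwiel showed that his version of the gradient sampling algorithm, with at least $n+1$ samples per iteration and a dynamically reduced radius, almost surely either sends the objective values to $-\infty$ or has only Clarke stationary cluster points. We give a short, self-contained proof. Apart from avoiding a null set, the samples need only be dense in the unit ball, as tuples, after normalization. The rest is a limit argument of the kind used for smooth steepest descent. Replacing the proof of one lemma extends the theorem to every locally Lipschitz function, provided the algorithm tests only for differentiability.

**Key words.** gradient sampling, Clarke subdifferential, Armijo line search, nonsmooth nonconvex optimization

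**AMS subject classifications.** 65K10, 90C26

## 1. Introduction

The gradient sampling (GS) algorithm of Burke, Lewis and Overton [BLO05] minimizes a locally Lipschitz function $f$ by collecting gradients at the current iterate and at $m\ge n+1$ random points of a surrounding ball. It finds the shortest vector in their convex hull and searches along its negative. When this vector is small, it shrinks the ball instead.

The central convergence result is due to Kiwiel [Kiw07, Theorem 3.3]. For a slightly revised algorithm, it states that with probability 1 either the objective values tend to $-\infty$, or the radii tend to zero and all cluster points are Clarke stationary. Level sets need not be bounded, but $f$ is assumed continuously differentiable on an open set $D$ of full measure. (In [Kiw07], $D$ is only assumed open and dense. The need for full measure was pointed out in [BCLOS20, section 3.1].)

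Kiwiel's proof, building on [BLO05], starts from a uniform angle estimate for nearly shortest vectors of a convex set. It constructs an open set of favorable samples, valid throughout a neighborhood of a given point, and bounds the resulting step sizes from below by Lebourg's mean value theorem. Two probabilistic cases show that the radius cannot stall, and an analysis of excursions handles the cluster points. Later extensions, such as [BL21, BCM25], follow this plan. Boskos, Cortés and Martínez [BCM25] also observe that the null events in the proof depend on the random limit of the iterates. They add a countable covering construction to justify taking their union.

Our proof fixes one event in advance: every $m$-tuple of points of the unit ball is a cluster point of the normalized sample tuples. On this event, a run whose radius stalls has a subsequence of computed vectors converging to the *exact* shortest vector $p$ in the closed convex hull of the nearby gradients. Passing to the limit in a rejected Armijo test gives $|p|\le\beta|p|$ with $\beta<1$, which is impossible because stalling forces $p\ne0$. No angle estimate, favorable set, step size bound, case distinction or covering of the possible limits is needed. For the cluster points, we just move from each iterate to the next one at which the computed vector is small.

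Several ingredients are borrowed. The use of Carathéodory's theorem comes from [BLO05]. The bound on the distance traveled in terms of the decrease of $f$, and the resulting convergence of a stalled run, are Kiwiel's. Using randomness only to produce a dense sequence is familiar from direct search [AD06]. Taking limits in a rejected Armijo test is standard for smooth functions [Ber99, section 1.2], as is moving to the next small gradient [CGT00, section 6.4]. Our contribution is to combine them through Lemma 3.2.

Section 2 states the algorithm, and section 3 contains the whole proof. Section 4, which that proof does not use, weakens the assumptions in two ways. It first treats sets $D$ that are only open and dense. It then drops gradient continuity, a hypothesis that was relaxed in [BCM25] for a modified algorithm and a class of lower-$C^2$ functions.

## 2. The gradient sampling algorithm

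Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz. Until section 4, we assume that $f$ is continuously differentiable on an open set $D$ whose complement has Lebesgue measure zero.

We write $B(x,\epsilon)$ for the closed Euclidean ball and put $B:=B(0,1)$. The Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of gradients $\nabla f(y^j)$ with $y^j\to x$ [Cla83]. Gradients are locally bounded, so this set is compact. It does not matter below whether the $y^j$ are restricted to $D$. A point $x$ is *stationary* if $0\in\partial f(x)$.

The shortest vector $p=\operatorname{Proj}(0\,|\,C)$ of a nonempty closed convex set $C$ satisfies

$$
\langle v,p\rangle\ge|p|^2,\quad\text{and hence}\quad |v-p|^2\le|v|^2-|p|^2,\qquad\text{for all }v\in C. \tag{2.1}
$$

We consider [Kiw07, Algorithm 2.1] with the parameters of [Kiw07, Theorem 3.3]. There the optimality tolerances are zero, so the stopping test would require $\epsilon_k\le0$. It never succeeds, and we omit it.

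**Algorithm 2.1.**

*Step 0.* Choose $x^1\in D$, parameters $\beta,\gamma,\mu,\theta\in(0,1)$ and $\epsilon_1,\nu_1>0$, and an integer $m\ge n+1$. Put $k:=1$.

*Step 1.* Draw $u^k=(u^{k1},\dots,u^{km})$ uniformly from $B^m$, independently of the past, and put $x^{ki}:=x^k+\epsilon_ku^{ki}$. Stop if some $x^{ki}\notin D$.

*Step 2.* Compute
$$g^k:=\operatorname{Proj}\bigl(0\,\big|\,\operatorname{co}\{\nabla f(x^k),\nabla f(x^{k1}),\dots,\nabla f(x^{km})\}\bigr).$$

*Step 3.* If $|g^k|\le\nu_k$, make a *reduction*: put $\nu_{k+1}:=\theta\nu_k$, $\epsilon_{k+1}:=\mu\epsilon_k$, $t_k:=0$, $x^{k+1}:=x^k$, and skip to Step 6. Otherwise keep $\nu_{k+1}:=\nu_k$ and $\epsilon_{k+1}:=\epsilon_k$.

*Step 4.* With $d^k:=-g^k/|g^k|$, let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$f(x^k+td^k)<f(x^k)-\beta t|g^k|. \tag{2.2}$$

*Step 5.* Choose $x^{k+1}\in D$ with
$$f(x^{k+1})<f(x^k)-\beta t_k|g^k|,\qquad |x^k+t_kd^k-x^{k+1}|\le\min\{t_k,\epsilon_k\},$$
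taking $x^k+t_kd^k$ itself if it lies in $D$.

*Step 6.* Return to Step 1 with $k+1$ in place of $k$.

Step 4 is well defined because (2.1) gives $\langle\nabla f(x^k),d^k\rangle\le-|g^k|$. Step 5 is feasible because $D$ is dense and (2.2) is strict. The choice there may follow any measurable, possibly randomized, rule that does not use future samples. We regard $u^k$ as defined for all $k$, even if the algorithm stops.

Every completed iteration, including a reduction, satisfies

$$
\beta t_k|g^k|\le f(x^k)-f(x^{k+1}),\qquad |x^{k+1}-x^k|\le2t_k. \tag{2.3}
$$

## 3. Convergence analysis

We need two lemmas. The first is a classical mean value inequality; compare the proof of [Cla83, Theorem 2.5.1].

**Lemma 3.1.** *Let $U$ be an open ball, $d\in\mathbb R^n$ and $a\in\mathbb R$. Suppose that for almost every $y\in U$, the gradient $\nabla f(y)$ exists and $\langle\nabla f(y),d\rangle\le a$. Then $f(x+sd)-f(x)\le sa$ whenever $s>0$ and $x,x+sd\in U$.*

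*Proof.* By Fubini's theorem, for almost every $z$ near $x$, the Lipschitz function $\tau\mapsto f(z+\tau d)$ has derivative at most $a$ almost everywhere on $[0,s]$. Hence $f(z+sd)-f(z)\le sa$. Let $z\to x$ through such points. ∎

The second lemma describes what a run computes if its radius stalls and its iterates converge.

**Lemma 3.2.** *With probability 1, the following implication holds. Suppose the run is infinite, $x^k\to\bar x$, and $\epsilon_k=\epsilon$ for all large $k$. Put*
$$U:=\operatorname{int}B(\bar x,\epsilon),\qquad C:=\operatorname{cl}\operatorname{co}\nabla f(U\cap D),\qquad p:=\operatorname{Proj}(0\,|\,C).$$
*Then $p$ is a cluster point of $\{g^k\}$.*

*Proof.* The $u^k$ are independent and uniform, so almost surely they visit each nonempty member of a countable base of $B^m$ infinitely often. Every point of $B^m$ is then a cluster point of $\{u^k\}$. Fix such an outcome satisfying the hypotheses, and let $\delta>0$.

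Since $m\ge n+1$, Carathéodory's theorem gives $y^1,\dots,y^m\in U\cap D$ and convex weights $\lambda_i$ with
$$\Bigl|\sum_i\lambda_i\nabla f(y^i)\Bigr|^2<|p|^2+\delta.$$
Along some subsequence, $u^{ki}\to(y^i-\bar x)/\epsilon$ for all $i$, that is, $x^{ki}\to y^i$. For large $k$ in this subsequence, $x^k$ and all the $x^{ki}$ lie in $U\cap D$. By Step 2 and the continuity of $\nabla f$ on $D$, we therefore have

$$
g^k\in C\quad\text{and}\quad|g^k|^2\le\Bigl|\sum_i\lambda_i\nabla f(x^{ki})\Bigr|^2<|p|^2+\delta \tag{3.1}
$$

for infinitely many $k$. For these $k$, (2.1) gives $|g^k-p|^2<\delta$. ∎

We can now prove Kiwiel's theorem.

**Theorem 3.3.** *Let $f$ be locally Lipschitz, and continuously differentiable on an open set $D$ of full measure. With probability 1, Algorithm 2.1 runs forever and one of the following holds:*

(a) *$f(x^k)\downarrow-\infty$;*

(b) *$\nu_k\downarrow0$, $\epsilon_k\downarrow0$, and all cluster points of $\{x^k\}$ are stationary.*

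*Proof.* Given the past, each sample lies in $D$ with probability 1, so almost surely the run is infinite. Fix an infinite run for which the implication of Lemma 3.2 holds and (a) fails. Then $f(x^k)\downarrow f_*>-\infty$. Summing (2.3) shows that, for $c>0$ and $k\le j$,

$$
|x^j-x^k|\le2\sum_{l=k}^{j-1}t_l\le\frac{2\,(f(x^k)-f_*)}{\beta c}
\qquad\text{if }|g^l|\ge c\text{ for all }k\le l<j. \tag{3.2}
$$

(i) *There are infinitely many reductions.* Otherwise $\epsilon_k=\epsilon$ and $|g^k|>\nu_k=\nu>0$ for all large $k$. By (3.2), $t_k\to0$ and $\{x^k\}$ is a Cauchy sequence, with limit $\bar x$, say. Take $U$ and $p$ from Lemma 3.2, and a subsequence along which $g^k\to p$. Then $|p|\ge\nu$, and $d^k\to d:=-p/|p|$ along this subsequence. By (2.1), $\langle\nabla f(y),d\rangle\le-|p|$ for all $y\in U\cap D$, hence for almost every $y\in U$.

For large $k$ we have $0<t_k<1$, so the step $s_k:=t_k/\gamma$ failed the test (2.2). Also, $x^k$, $x^k+s_kd^k$ and $x^k+s_kd$ lie in $U$ for large $k$. If $L$ is a Lipschitz constant of $f$ on $U$, the failed test and Lemma 3.1 give

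$$
-\beta|g^k|\;\le\;\frac{f(x^k+s_kd^k)-f(x^k)}{s_k}\;\le\;-|p|+L|d^k-d|.
$$

Taking the limit along the subsequence yields $|p|\le\beta|p|$, a contradiction. Thus there are infinitely many reductions, so $\nu_k\downarrow0$, $\epsilon_k\downarrow0$ and $\liminf_k|g^k|=0$.

(ii) *Cluster points are stationary.* Suppose $\bar x$ is a cluster point with $0\notin\partial f(\bar x)$. By separation, there are a unit vector $w$ and $c>0$ with $\langle v,w\rangle>c$ for all $v\in\partial f(\bar x)$. Gradients near $\bar x$ are bounded, and their limits at $\bar x$ lie in $\partial f(\bar x)$. So for some $r>0$,
$$\langle\nabla f(y),w\rangle>c\qquad\text{for all }y\in B(\bar x,r)\cap D.$$

Let $j(k)$ be the first index $j\ge k$ with $|g^j|<c$; it exists by (i). By (3.2), $x^{j(k)}-x^k\to0$. Since $\bar x$ is a cluster point of $\{x^k\}$ and $\epsilon_{j(k)}\to0$, some $j=j(k)$ satisfies $B(x^j,\epsilon_j)\subset B(\bar x,r)$. Then $g^j$ is a convex combination of gradients at points of $B(\bar x,r)\cap D$. Hence $|g^j|\ge\langle g^j,w\rangle>c$, contrary to the choice of $j$. ∎

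*Remark 3.4.*

(i) The exceptional event in Lemma 3.2 is defined by $\{u^k\}$ alone. This is why the randomness of $\bar x$ causes no difficulty, and why we need nothing like [BCM25, Corollary 3.7]. The proof also applies to any deterministic sequence $\{u^k\}$ that is dense in $B^m$, provided the run does not stop.

(ii) Lemmas 3.1 and 3.2(ii) of [Kiw07] show that a whole family of approximate directions admits long steps. We need descent along only one direction, $-p/|p|$, and that follows from (2.1) and Lemma 3.1. The separate case in [Kiw07] in which the closed convex hull of nearby gradients contains zero is absorbed by the inequality $|p|\ge\nu$.

(iii) Part (ii) does not distinguish between convergent and nonconvergent sequences. It reuses the estimate (3.2) that part (i) already required.

## 4. Modifications

We now weaken the assumptions on $D$. In both subsections $D$ is dense and $f$ is differentiable on $D$, so Steps 4 and 5 remain well defined.

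### 4.1. Open dense sets

If $D$ is only open and dense, as printed in [Kiw07], the algorithm may stop. For example, let $K\subset[0,1]$ be a Cantor set of positive measure and $f:=\operatorname{dist}(\cdot,K)$. Let $D$ be $\mathbb R$ with $K$ and the midpoints of its gaps removed. With $x^1=-1$ and $\epsilon_1=2$, the first iteration stops with positive probability. The rest of the printed statement is nevertheless true.

**Theorem 4.1.** *Let $f$ be locally Lipschitz, and continuously differentiable on an open dense set $D$. With probability 1, either Algorithm 2.1 stops at Step 1, or one of the alternatives* (a), (b) *of Theorem 3.3 holds.*

*Proof.* For infinite runs, section 3 used full measure only in part (i) of the proof of Theorem 3.3, to know that $U\setminus D$ is null.

Let $q_k$ be the fraction of the volume of $B(x^k,\epsilon_k)$ that lies outside $D$, with $q_k:=0$ if iteration $k$ is not reached. The expectation $\mathbb E q_k$ is at most the probability of stopping at iteration $k$. Hence $\mathbb E\sum_kq_k\le1$, and $q_k\to0$ almost surely. In the situation of part (i), $q_k\to\operatorname{vol}(U\setminus D)/\operatorname{vol}U$. So, outside one further null event, $U\setminus D$ is null and the proof applies. ∎

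### 4.2. Discontinuous gradients

Continuity of $\nabla f$ was used only to obtain (3.1). We can avoid it by aiming the samples at sets where the gradient is nearly constant, rather than at individual points. By Rademacher's theorem, the next result applies to every locally Lipschitz $f$, with $D$ the set of all its points of differentiability.

**Theorem 4.2.** *Let $f$ be locally Lipschitz, and differentiable at each point of a Borel set $D$ of full measure. Then the conclusion of Theorem 3.3 holds for Algorithm 2.1 run with this set $D$.*

*Proof.* It suffices to prove Lemma 3.2 under the present assumptions.

(i) *The almost sure event.* Call an open ball *rational* if its center and radius are rational. A *cell* is a set of positive volume of the form
$$\{y\in Q\cap D:\nabla f(y)\in W\},$$
where $Q$ and $W$ are rational balls. Cells are Borel sets, and there are countably many of them.

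Fix cells $A_1,\dots,A_m$. Let $E_k$ be the event that iteration $k$ is reached and every $A_i$ lies in $B(x^k,\epsilon_k)$. Let $H_k\subset E_k$ be the event that, in addition, $x^{ki}\in A_i$ for all $i$. On $E_k$, the probability of $H_k$ given the past is at least
$$\eta:=\min\Bigl\{1,\ \prod_{i=1}^m\frac{\operatorname{vol}A_i}{\operatorname{vol}B(0,\epsilon_1)}\Bigr\}>0.$$
So the probability that $E_k\setminus H_k$ occurs for $N$ prescribed consecutive indices is at most $(1-\eta)^N$. Let $N\to\infty$, and take a countable union over starting indices and tuples of cells. We find that almost surely, for every tuple, if $E_k$ occurs for all large $k$, then $H_k$ occurs infinitely often. Fix such an outcome satisfying the hypotheses of Lemma 3.2.

(ii) *The essential range.* Let $R$ be the set of vectors $v$ such that $\{y\in U\cap D:\nabla f(y)\in W\}$ has positive volume for every rational ball $W\ni v$. Then $R\subset\operatorname{cl}\nabla f(U\cap D)\subset C$. The complement of $R$ is covered by countably many balls with null preimage in $U\cap D$, so $\nabla f(y)\in R$ for almost every $y\in U$.

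For any $d$, apply Lemma 3.1 with $a:=\sup_{v\in R}\langle v,d\rangle$, divide by $s$, and let $s\downarrow0$. This gives $\langle\nabla f(x),d\rangle\le a$ for *every* $x\in U\cap D$. By separation, $C=\operatorname{cl}\operatorname{co}R$.

(iii) *Approximating $p$.* Given $\delta>0$, Carathéodory's theorem provides $v^1,\dots,v^m\in R$ and convex weights $\lambda_i$ with $|\sum_i\lambda_iv^i|^2<|p|^2+\delta$. Choose rational balls $W_i\ni v^i$ so small that this inequality persists when each $v^i$ is replaced by any point of $W_i$.

The ball $U$ is a countable union of rational balls whose closures lie in $U$. For each $i$, one of these, say $Q_i$, therefore makes
$$A_i:=\{y\in Q_i\cap D:\nabla f(y)\in W_i\}$$
a cell. Since $x^k\to\bar x$ and $\epsilon_k=\epsilon$ eventually, the event $E_k$ for these cells occurs for all large $k$. Thus $H_k$, and with it (3.1), holds infinitely often. For these $k$, (2.1) gives $|g^k-p|^2<\delta$. ∎
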